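# Deterministic Bottleneck Assignment with Logarithmic-Size Messages Takes Θ(n log n) Max-Consensus Runs

Claude

*Autonomous unpublished manuscript*

Abstract— **In the distributed bottleneck assignment problem (BAP), each of $n$ agents knows only its own costs for $n$ tasks, and the agents seek an assignment whose largest cost is minimal. A greedy assignment can be computed with $n$ runs of max-consensus. We determine how many runs an optimal assignment takes, for deterministic algorithms that communicate only through the results of such runs. With costs and messages of $O(\log n)$ bits, $\Theta(n\log n)$ runs are necessary and sufficient. If a small fraction $\varepsilon$ of the tasks may be left unassigned, the answer is $\Theta(n\log(1/\varepsilon))$. The main result is the lower bound, which restricts neither the content of the messages nor local computation. It also shows that $O(n)$ runs require messages of $n^{\Omega(1)}$ bits. The same argument proves that deciding bipartite perfect matching takes $\Omega(n\log^2 n)$ bits in the deterministic blackboard model with one player per row of the adjacency matrix.**

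## I. INTRODUCTION

When agents carry out tasks simultaneously, the completion time is set by the slowest of them. Choosing the assignment that minimises this time is the bottleneck assignment problem (BAP). It arises, for example, when decoys are allocated to incoming threats [1].

Khoo, Wood, Manzie and Shames [2] gave a distributed algorithm that solves the BAP exactly when each agent knows only its own costs, and developed it further in [3]. The algorithm in [2] is deterministic, and its agents coordinate through max-consensus [4] on short messages. With $n$ agents and $n$ tasks it uses $O(n^3)$ runs of max-consensus. It is compared there with greedy assignment [5], which can be computed with $n$ runs but may be far from optimal. Faster convergence is posed as future work in [2]. This raises the question of how many runs are needed, and in particular whether optimality can be had at the communication cost of greedy assignment.

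Related questions are studied in communication complexity. Blikstad et al. [6] solved bipartite matching with $O(n\log^2 n)$ bits of two-party communication, using a cutting-plane method that discovers $O(n\log n)$ edges. The known deterministic lower bounds are $\Omega(n\log n)$ bits for two parties [7] and $\Omega(n\log n)$ OR queries on edges [8]. At $\log n$ bits per run, bounds of this size correspond to only $n$ runs. Dobzinski, Nisan and Oren [9] studied the model in which each agent holds its own row and writes on a shared blackboard. The lower bounds in [9]–[11] concern protocols with few rounds of interaction.

The difficulty in proving a larger lower bound is that both possible answers have short certificates. A perfect matching can be exhibited with $O(n\log n)$ bits, and so can a violation of Hall's condition. Fooling-set and covering arguments therefore stop at $n\log n$ bits, as does the rank bound for two parties [8]. One must show that finding a certificate takes more communication than checking it, whatever the agents choose to say about their costs.

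The main contribution of this paper is such a proof. We show that a deterministic algorithm that uses only the results of max-consensus on $w$-bit messages, with $w\le n^{0.02}$, needs

$$\Omega\left(\frac{n\log n}{\log(3+w/\log n)}\right)$$

runs to solve the BAP. For logarithmic $w$ this is matched by an adaptation of [6], and the two bounds also match when a small fraction of the tasks may be left unassigned. On the blackboard, the proof gives a deterministic lower bound of $\Omega(n\log^2 n)$ bits. To our knowledge, this is the first bound above $n\log n$ for matching in that model with unrestricted interaction.

The proof uses an adversary that builds a block-triangular instance while the algorithm runs. Triangular instances are familiar from online matching [12], and adversaries that refine an ordered partition are familiar from comparison problems [13]. Our bookkeeping by density and projection follows the simulation theorems of [14], [15]. The new ingredient is a splitting step that makes a constant fraction of what has been learnt about a block irrelevant, while leaving both answers possible.

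## II. BACKGROUND

Let $\mathcal D$ be a set of $n$ agents and $\mathcal T$ a set of $n$ tasks. The edge $(i,j)\in\mathcal D\times\mathcal T$ has cost $\tau_{ij}$. A matching is a set of edges with no common endpoints, and it is perfect if it has $n$ edges. The BAP asks for a perfect matching that attains

$$\tau^*=\min_{\mathcal M\text{ perfect}}\ \max_{(i,j)\in\mathcal M}\tau_{ij}. \tag{1}$$

**Definition 1.** *(Run) In a run of max-consensus with $w$-bit messages, every agent proposes an element of $\{0,\dots,2^w-1\}$, and every agent learns the largest proposal.*

On a connected synchronous network of diameter $D$, a run takes $D$ time steps [4]. Reversing the order of the proposals gives min-consensus.

**Assumption 1.** *Agent $i$ initially knows $n$, its own index and its own costs $\tau_{ij}$, $j\in\mathcal T$. It knows no other costs.*

**Assumption 2.** *The proposals and the output of an agent are deterministic functions of its initial knowledge and the results of earlier runs. The results also determine when the algorithm stops.*

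**Remark 1.** *Assumption 2 allows any encoding, including hashes and summaries of many costs, and any amount of local computation and memory. It treats max-consensus as a black box, so values overheard from neighbours during a run are not used. The algorithm of [2] can be implemented in this way.*

We also consider stopping before every task has been assigned.

**Problem 1.** *Given $\varepsilon\in[1/(2n),1/100]$ and under Assumptions 1 and 2, let each agent output a task or nothing. The outputs must form a matching with at least $(1-\varepsilon)n$ edges, each of cost at most $\tau^*$.*

For $\varepsilon=1/(2n)$, Problem 1 is exactly the BAP.

**Definition 2.** *(Blackboard protocol, [9]) In each step of a deterministic blackboard protocol, the bits written so far determine an agent. That agent writes one bit, which is a function of its initial knowledge and the earlier bits. The answer is a function of the bits written.*

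**Definition 3.** *(Density and deficit) The density of $F\subseteq T^d$ is $|F|/|T|^d$. If $F$ is nonempty, its deficit is $\ln(|T|^d/|F|)$.*

## III. SOLVING THE BAP

We first give the upper bound. Algorithm 1 is the centre-of-gravity method of [6] with one change: it always selects the cheapest violated edge. This removes the need to search for $\tau^*$. For a set of edges $\mathcal H$, define

$$\mathcal P(\mathcal H)=\Big\{y\in[0,1]^{\mathcal D\cup\mathcal T}\ \Big|\ \sum_v y_v\le n-\tfrac12,\ \ y_i+y_j\ge1\ \ \forall (i,j)\in\mathcal H\Big\}.$$

**Algorithm 1** Cutting-plane algorithm for the BAP.

```
1: H ← ∅
2: while H contains no perfect matching do
3:     y ← centroid of P(H)               ▷ Computed by every agent
4:     each agent i proposes its least triple (τ_ij, i, j)
           with y_i + y_j < 1, or ∞ if there is none
5:     run min-consensus and add the winning edge to H
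6: end while
7: return a maximum matching of H, chosen by a fixed rule
```

**Theorem 1.** *Every edge selected by Algorithm 1 has cost at most $\tau^*$. After $r$ runs, $\mathcal H$ contains a matching with at least $n-8ne^{-r/(5n)}$ edges. Hence $\lceil5n\ln(8/\varepsilon)\rceil$ runs solve Problem 1. If costs have $O(\log n)$ bits, so do the messages.*

Proof: Suppose a maximum matching of $\mathcal H$ has $n-k$ edges, with $k\ge1$. By König's theorem, $\mathcal H$ has a vertex cover of size $n-k$. Put $\eta=k/(8n)$. Every $y$ with $y_v\in[1-\eta,1]$ on the cover and $y_v\in[\eta,2\eta]$ elsewhere lies in $\mathcal P(\mathcal H)$. The volume of $\mathcal P(\mathcal H)$ is therefore at least $\eta^{2n}$.

The centroid has $\sum_v y_v<n$, so some edge of an optimal assignment has $y_i+y_j<1$. The winning edge thus costs at most $\tau^*$. Its constraint excludes the centroid. By Grünbaum's theorem [16], a half-space that excludes the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence $(k/(8n))^{2n}\le(1-1/e)^r$, which gives $k\le8ne^{-r/(5n)}$. ■

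**Remark 2.** *Only communication is counted here. As observed in [6], the centroid can be replaced by the volumetric centre when efficient local computation is wanted. Unlike in [2], every agent learns the whole assignment.*

## IV. A LOWER BOUND FOR THE BAP

We use costs in $\{0,1\}$. The *row* of an agent is its set of zero-cost tasks, and the rows define the *zero-cost graph*. Throughout this section, $n$ exceeds a sufficiently large absolute constant. In Sections IV.A–IV.D, fix $\varepsilon\in[n^{-0.01},1/100]$ and $K\in[3,n^{0.02}]$, and put

$$\gamma=0.001\ln n,\qquad \Delta=n^{0.05},\qquad d_0=\lceil n^{0.2}\rceil,\qquad t=\lceil n^{0.98}\rceil.$$

We have not optimised the constants.

### A. State of the Adversary

The adversary keeps a nonempty set of *candidate rows* for each agent. These sets only shrink, and every combination of candidates is consistent with the communication so far.

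Call $t$ of the agents and $t$ of the tasks *spare*. The only candidate of a spare agent is $\mathcal T$, and every candidate of every agent contains all spare tasks. The remaining $n'=n-t$ agents and $n'$ tasks are *ordinary*. They are partitioned into an ordered list of *cells* $(A,T)$, where $A$ is a set of agents, $T$ is a set of tasks and $|A|=|T|$. This common cardinality is the size of the cell. A cell is *large* if its size is at least $8\varepsilon n$.

Each ordinary agent is *active* or *retired*. A retired agent has one candidate. To retire an agent, the adversary keeps any one of its candidates.

An active agent $i$ in cell $(A,T)$ has a *length* $d_i\le d_0$ and a nonempty set $F_i\subseteq T^{d_i}$. It has one candidate $R_i(x)$ for each $x\in F_i$, and

$$\{x_1,\dots,x_{d_i}\}\subseteq R_i(x)\subseteq\{x_1,\dots,x_{d_i}\}\cup T_<\cup\{\text{spare tasks}\}, \tag{2}$$

where $T_<$ is the set of tasks in earlier cells.

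Initially there is one cell $(A,T)$ and all its agents are active. Each has $F_i=T^{d_0}$, and $R_i(x)$ consists of the entries of $x$ and the spare tasks.

**Definition 4.** *(Load and potential) The load $u_i$ of an active agent is the deficit of $F_i$ divided by $\gamma$. All other agents have load zero. An agent is heavy if $u_i>8$, and light otherwise. The potential is*

$$\Phi=\sum_i\phi(u_i),\qquad \phi(u)=\min\{u,8\}+u/K.$$

The load measures what the algorithm knows about an agent's tasks within its own cell. The function $\phi$ is increasing and 2-Lipschitz. Initially $\Phi=0$.

### B. Restriction and Projection

The adversary divides a cell into an early part and a late part. Early agents must have no zero-cost tasks in the late part, so their tuples are restricted to the early tasks.

**Lemma 1.** *Let $|T|=s$ and let $F\subseteq T^d$ have density $\alpha$. Let $T_0$ be a uniformly random subset of $T$ of a fixed size at least $s/2$, and let $Z$ be the density of $F\cap T_0^d$ in $T_0^d$. Then $\mathbb E(Z-\alpha)^2\le6d^2/s$.*

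Proof: Draw $k$ elements independently from the random set $T_0$, or draw them independently from $T$. In both experiments a repetition has probability at most $k^2/s$. Conditional on no repetition, both give a uniform tuple of distinct elements of $T$. The two laws are thus within total variation distance $k^2/s$. Taking $k=d$ and $k=2d$ gives $|\mathbb EZ-\alpha|\le d^2/s$ and $|\mathbb EZ^2-\alpha^2|\le4d^2/s$. Expanding $(Z-\alpha)^2$ proves the claim. ■

A light active agent in a large cell has $\alpha\ge e^{-8\gamma}=n^{-0.008}$ and $6d^2/s\le3n^{-0.59}$. Say that the agent *fails* if $Z<(1-n^{-0.1})\alpha$. By Chebyshev's inequality, it fails with probability at most $n^{-0.3}$. Markov's inequality then gives

$$\Pr\big[\text{more than }sn^{-0.15}\text{ light active agents of the cell fail}\big]\le n^{-0.15}. \tag{3}$$

Late agents may have zero-cost tasks in the early part, but the adversary no longer needs to track them. Given $T_1\subseteq T$ and $P\subseteq\{1,\dots,d\}$, define

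$$F_P=\big\{(x_k)_{k\in P}\ \big|\ x\in F,\ \{k\mid x_k\in T_1\}=P\big\}\subseteq T_1^{|P|}.$$

The next lemma shows that this projection shrinks the deficit roughly in proportion to $|T_1|/|T|$, however the coordinates are correlated.

**Lemma 2.** *Let $|T|=s\ge e^4$, and let $T_1$ be a uniformly random subset of size $\beta s$, where $0<\beta\le1/2$. Let $F\subseteq T^d$, $d\ge1$, have deficit $\delta\le\beta d/16$. For every $T_1$ there is a nonempty $F_P$ with $|P|\ge\beta d/2$. The least deficit $\delta'$ of such a set satisfies*

$$\mathbb E\,\delta'\le\frac{\beta\,\big(\delta+4\delta/\ln s+d/\sqrt s\big)}{1-e^{-\beta d/16}}.$$

Proof: See Appendix A. ■

### C. Splitting a Cell

Consider a large cell $(A,T)$ of size $s$ and total load $U\in[s,2s]$, in which no load exceeds $\Delta$. At most $s/4$ of its agents are heavy. Choose the late agents $A_1$ as follows.

- *Case 1:* If the heavy agents have total load at least $U/10$, let $A_1$ be the set of heavy agents.
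- *Case 2:* Otherwise, let $A_1$ consist of $\lfloor s/2\rfloor$ agents with the largest loads.

Put $A_0=A\setminus A_1$, $\ell=|A_1|$ and $\beta=\ell/s$. All agents of $A_0$ are light. In Case 1 we have $\ell\Delta\ge s/10$, so in both cases

$$1/(10\Delta)\le\beta\le1/2. \tag{4}$$

**Lemma 3.** *Suppose also that $\beta d_i/2\ge n^{0.13}$ for every active $i\in A_1$. By discarding candidates, the adversary can replace the cell with $(A_0,T_0)$ followed by $(A_1,T_1)$, preserving (2), such that:*

*(a) At most $sn^{-0.15}$ agents are retired. Lengths in $A_0$ are unchanged, and each length in $A_1$ is multiplied by a factor in $[\beta/2,1]$.*

*(b) The average load is at most $U/s+n^{-0.1}$ in $A_0$, and at most $U/s+12/\ln n$ in $A_1$.*

*(c) The potential decreases by at least $(\ell+s/K)/10$.*

Proof: See Appendix B. ■

**Definition 5.** *(Move and price) A move replaces some sets $F_i$ by nonempty subsets and increases the total load by at most $\sqrt n$. Its price is the resulting increase in $\Phi$.*

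The adversary answers each communication step with a move and then calls Function 1.

**Function 1** Restoring the state after a move.

```
1: retire every agent with load greater than Δ
2: while some large cell has average load at least 1 do
3:     split that cell as in Lemma 3
4:     retire every agent with load greater than Δ
5: end while
```

**Lemma 4.** *The hypotheses of Lemma 3 hold whenever Function 1 reaches line 3, and Function 1 terminates. Every active agent always has length at least $n^{0.13}$. Over the whole process, each agent takes part in at most $n^{0.06}$ splits.*

Proof: We use induction on the number of splits. By (4), a split multiplies the size of an agent's cell by at most $1-1/(10\Delta)$, and by at most $1/2$ if the agent is late. Only large cells are split. An agent therefore takes part in at most $10\Delta\ln(1/\varepsilon)+1\le n^{0.06}$ splits. It is late in at most $\log_2(1/(4\varepsilon))\le0.015\ln n$ of them.

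Before a move, every large cell has average load below 1. The move raises this average by at most $\sqrt n/(8\varepsilon n)=o(1)$. By Lemma 3(b), every large cell arising in the ensuing call of Function 1 has average load at most

$$1+o(1)+n^{0.06}n^{-0.1}+0.015\cdot12<2.$$

Thus $U\in[s,2s]$ in line 3, and (4) holds for the next split.

Let $\beta_1,\dots,\beta_h$ be the values of $\beta$ at the splits in which a given active agent is late, including the next one. Every new cell has size at least $8\varepsilon n/(10\Delta)$, so $\prod_k\beta_k\ge8\varepsilon/(10\Delta)$. Also $2^{-h}\ge4\varepsilon$. Hence

$$d_0\prod_{k=1}^h(\beta_k/2)\ge d_0\varepsilon^2/\Delta\ge n^{0.13}.$$

With Lemma 3(a), this gives both the remaining hypothesis and the bound on lengths. Each split increases the number of cells, so the loop terminates. ■

### D. Keeping Both Answers Possible

**Lemma 5.** *Suppose the total price of all moves is less than*

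$$B=\frac{n\ln(1/\varepsilon)}{40\ln K}. \tag{5}$$

*Then one combination of candidates gives a zero-cost graph with a perfect matching. Another gives a zero-cost graph in which every matching has at most $(1-2\varepsilon)n$ edges.*

Proof: *A large cell remains.* Let $\Psi=\sum s\ln(n'/s)$, where the sum is over the cells and $s$ is the size of the cell. Initially $\Psi=0$. A split increases $\Psi$ by

$$\ell\ln\frac s\ell+(s-\ell)\ln\frac s{s-\ell}\le\ell\Big(1+\ln\frac s\ell\Big)\le\ell\ln K+\frac sK\le\Big(\ell+\frac sK\Big)\ln K,$$

where the middle step uses $1+\ln z\le z$ with $z=s/(K\ell)$. Only moves increase $\Phi$, and $\Phi\ge0$. Lemma 3(c) therefore gives $\Psi<10B\ln K=(n/4)\ln(1/\varepsilon)$. If no cell were large, we would have $\Psi\ge n'\ln(n'/(8\varepsilon n))\ge(n/4)\ln(1/\varepsilon)$, since $\varepsilon\le1/100$. So a large cell exists, and its average load is below 1.

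*Few agents are retired.* Each retirement in line 1 or 4 of Function 1 lowers $\Phi$ by at least $\Delta/K$. There are thus at most $BK/\Delta\le n^{0.97}\ln n$ of them. By Lemmas 3(a) and 4, splits retire at most $n\cdot n^{0.06}\cdot n^{-0.15}$ agents. The total is at most $t/2$.

*A perfect matching is possible.* For an active agent $i$ in a cell of size $s$, let $N_i$ be the set of tasks occurring in tuples of $F_i$. Since $|F_i|\le|N_i|^{d_i}$, $u_i\le\Delta$ and $d_i\ge n^{0.13}$,

$$|N_i|\ge se^{-\gamma u_i/d_i}\ge s(1-n^{-0.07}).$$

Within each cell, give the active agents distinct tasks from their sets $N_i$ greedily. This can get stuck only when at most $sn^{-0.07}$ tasks of the cell are unused. By (2), each matched agent has a candidate containing its task, and we choose that candidate. At most $t/2+n^{0.93}\le t$ ordinary agents remain. They receive spare tasks, and the spare agents receive the tasks that are left.

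*A small maximum matching is possible.* Take a large cell $(A,T)$ of size $s$. At least $7s/8$ of its agents are light. By (3), there is a set $T_0\subseteq T$ of size $\lceil s/2\rceil$ such that all but $sn^{-0.15}$ of the light active agents have a tuple with all entries in $T_0$. Choose the corresponding candidates for them, and any candidates for the other agents.

Let $S$ consist of these agents and all active agents in earlier cells. By (2), their rows lie in the union of $T_<$, $T_0$ and the spare tasks. The size of $S$ exceeds the size of this union by at least

$$\Big(|T_<|+\frac{7s}8-\frac t2-sn^{-0.15}\Big)-\Big(|T_<|+\Big\lceil\frac s2\Big\rceil+t\Big)\ge\frac s4\ge2\varepsilon n,$$

because $t=o(s)$. Every zero-cost matching leaves at least this many agents of $S$ unmatched. ■

### E. Answering the Algorithm

It remains to bound the price of a communication step.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$, all $\varepsilon\in[1/(2n),1/100]$ and all $1\le w\le n^{0.02}$. Every algorithm with $w$-bit messages that solves Problem 1 for all costs in $\{0,1\}$ uses, on some instance, at least*

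$$\frac{c\,n\ln(1/\varepsilon)}{\ln(3+w/\ln n)}$$

*runs of max-consensus.*

Proof: First let $\varepsilon\ge n^{-0.01}$, and take $K=3+w/\ln n$. Append one run in which each agent proposes the cost of its output edge, or zero if it has none. The result is 0 if the zero-cost graph has a perfect matching. It is 1 if every zero-cost matching has at most $(1-2\varepsilon)n$ edges.

The adversary answers a run as follows. Given the earlier results, each proposal is a function of the proposer's row. Give each active agent the row $R_i(x)$ with $x$ uniform in $F_i$, and give every other agent its only candidate. Let $v$ be the largest value that some agent proposes with probability at least $2^{-w}n^{-2}$. Such a value exists because there are only $2^w$ values. For one such agent, keep the candidates that propose $v$. For every other agent, keep the candidates that propose at most $v$; these have probability at least $1-n^{-2}$. Every remaining combination gives the result $v$.

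The load of the selected agent increases by at most $(w\ln2+2\ln n)/\gamma\le1000K$. The other loads increase by at most 1 in total. This is a move, and its price is at most $(8+1000)+2=1010$.

If the algorithm always stops within $r$ runs and $1010(r+1)<B$, then Lemma 5 gives two instances with the same results in every run, including the appended one. This is a contradiction. Hence $r\ge B/1010-1$.

If $\varepsilon<n^{-0.01}$, the algorithm also solves Problem 1 for $\varepsilon'=n^{-0.01}$. The claim follows because $\ln(1/\varepsilon')\ge\ln(1/\varepsilon)/200$. ■

**Theorem 3.** *Suppose each of $n$ agents holds its own row of an $n\times n$ bipartite graph. Every deterministic blackboard protocol that decides whether the graph has a perfect matching writes $\Omega(n\log^2n)$ bits on some instance. For $\varepsilon\in[n^{-0.01},1/100]$, distinguishing graphs with a perfect matching from graphs with no matching larger than $(1-2\varepsilon)n$ takes $\Omega(n\log n\log(1/\varepsilon))$ bits.*

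Proof: Take $K=3$. When an active agent writes a bit, keep the larger of the two corresponding parts of $F_i$. When any other agent writes a bit, no change is needed. Each step is a move of price at most $2\ln2/\gamma\le1400/\ln n$. By Lemma 5, at least $B\ln n/1400$ bits are needed. Taking $\varepsilon=n^{-0.01}$ gives the first statement. ■

## V. COMPARISON WITH GREEDY ASSIGNMENT

Greedy assignment selects the cheapest edge between unassigned agents and tasks $n$ times, and so takes $n$ runs. Theorems 1 and 2 show that optimality costs an additional factor of order $\log n$.

**Corollary 1.** *Under Assumptions 1 and 2, let costs have $O(\log n)$ bits, and let $w=O(\log n)$ be large enough to hold an edge and its cost. The optimal worst-case number of runs is $\Theta(n\log(1/\varepsilon))$ for Problem 1, and $\Theta(n\log n)$ for the BAP.*

If the runs are performed one after another in $D$ time steps each, the optimal completion time for the BAP within this class is $\Theta(nD\log n)$. The bound in [2] is $O(n^3D)$. Corollary 1 also shows that the exponential decay in Theorem 1 is optimal up to the constant in the exponent.

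Longer messages help only slowly. With polylogarithmic $w$, Theorem 2 still requires $\Omega(n\log n/\log\log n)$ runs.

**Corollary 2.** *Under Assumptions 1 and 2, an algorithm that solves the BAP with $O(n)$ runs uses messages of $n^{\Omega(1)}$ bits.*

Proof: Either $w>n^{0.02}$, or Theorem 2 gives $\ln(3+w/\ln n)=\Omega(\ln n)$. ■

Polynomial length is also sufficient for costs of $O(\log n)$ bits, since $n$ runs allow every agent to announce all of its costs.

**Remark 3.** *The hard instances have $\tau^*\in\{0,1\}$. The lower bound for the BAP therefore also holds for finding a perfect matching whose largest cost is within any finite factor of $\tau^*$.*

## VI. CONCLUSIONS AND FUTURE WORKS

We determined, up to constant factors, the number of max-consensus runs with logarithmic-size messages that a deterministic algorithm needs for the BAP. We also determined how this number falls when some tasks may be left unassigned. The lower bound extends to deterministic blackboard protocols for perfect matching, where it exceeds the size of a certificate by a logarithmic factor.

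Three questions remain. The adversary decides which agents are late after seeing what the algorithm asks, so the proof does not cover randomised algorithms, which might need only $O(n)$ runs. The proof also uses the fact that each row has its own holder, so the two-party complexity of matching remains between $n\log n$ and $n\log^2n$ bits. Finally, we do not know whether Theorem 2 is tight for messages of superlogarithmic length.

## APPENDIX A
## PROOF OF LEMMA 2

Write $\mathrm{KL}$ for relative entropy. We use its chain rule and convexity [17].

Let $X$ be uniform on $F$ and independent of $T_1$. Set $Y_k=X_k$ if $X_k\in T_1$, and $Y_k=*$ otherwise. Let $P=\{k\mid X_k\in T_1\}$. For fixed $T_1$, define a distribution $q$ by $q(j)=1/s$ for $j\in T_1$ and $q(*)=1-\beta$. Put $G=\mathrm{KL}(Y\,\|\,q^d)$.

We first bound $\delta'$ by $G$, for fixed $T_1$. If $X$ were uniform on $T^d$, the Chernoff bound would give $\Pr[|P|<\beta d/2]\le e^{-\beta d/8}$. Since $F$ has density $e^{-\delta}$, the actual probability is at most

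$$e^{\delta-\beta d/8}\le e^{-\beta d/16}<1.$$

In particular, a set $F_P$ of the required kind exists. Conditional on $P$, the tuple $(Y_k)_{k\in P}$ is supported on $F_P$, whereas under $q^d$ it is uniform on $T_1^{|P|}$. The relative entropy between these two conditional laws is at least the deficit of $F_P$. By the chain rule, $G$ is at least the expected deficit of $F_P$. Deficits are nonnegative, so

$$\delta'\le G/(1-e^{-\beta d/16}). \tag{6}$$

We now bound the mean of $G$. Fix $k$ and a value of $X_1,\dots,X_{k-1}$, and let $p$ be the conditional law of $X_k$. This law does not depend on $T_1$. Define

$$\psi(a,b)=a\ln(a/b)-a+b,\qquad\text{so that}\quad 0\le\psi(a,b)\le(a-b)^2/b.$$

The relative entropy of $p$ from the uniform law on $T$ is $\kappa=\sum_{j\in T}\psi(p_j,1/s)$. The relative entropy of the corresponding law of $Y_k$ from $q$ is

$$\kappa'=\sum_{j\in T_1}\psi(p_j,1/s)+\psi\big(1-p(T_1),\,1-\beta\big).$$

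Each event $j\in T_1$ has probability $\beta$, and these events are pairwise negatively correlated. Averaging over $T_1$ gives

$$\mathbb E\,\kappa'\le\beta\kappa+\frac{\operatorname{Var}p(T_1)}{1-\beta}\le\beta\Big(\kappa+\sum_jp_j^2\Big).$$

If $p_j>s^{-1/2}$, then $\psi(p_j,1/s)\ge p_j(\tfrac12\ln s-1)\ge\tfrac14p_j\ln s$. Such indices have total probability at most $4\kappa/\ln s$. Hence $\sum_jp_j^2\le s^{-1/2}+4\kappa/\ln s$, and

$$\mathbb E\,\kappa'\le\beta\big(\kappa+4\kappa/\ln s+s^{-1/2}\big). \tag{7}$$

Average (7) over $X_1,\dots,X_{k-1}$ and sum over $k$. By the chain rule, the terms $\kappa$ sum to $\delta$. For fixed $T_1$, the variables $Y_1,\dots,Y_{k-1}$ are functions of $X_1,\dots,X_{k-1}$. By convexity and the chain rule, the terms $\kappa'$ therefore sum to at least $G$. Thus $\mathbb EG\le\beta(\delta+4\delta/\ln s+d/\sqrt s)$, and (6) completes the proof.

## APPENDIX B
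## PROOF OF LEMMA 3

Choose $T_1\subseteq T$ uniformly among the subsets of size $\ell$, and let $T_0=T\setminus T_1$.

*Early agents.* Retire each active agent of $A_0$ that fails. For every other active agent of $A_0$, replace $F_i$ by $F_i\cap T_0^{d_i}$. Its load, now measured in $T_0^{d_i}$, increases by at most $-\ln(1-n^{-0.1})/\gamma\le n^{-0.1}$.

*Late agents.* An active agent of $A_1$ has deficit at most $\gamma\Delta\le\beta d_i/16$, so Lemma 2 applies. Replace $F_i$ by a set $(F_i)_P$ that attains $\delta'$. For each new tuple, choose one old tuple that gives rise to it in the definition of $(F_i)_P$, and keep the candidate of that old tuple. The omitted entries lie in $T_0$, which now belongs to an earlier cell. Hence (2) is preserved.

*Choice of $T_1$.* Let $U_1$ and $U_1'$ be the total loads of $A_1$ before and after the split. We have $U_1\le2s$, $\ln s\ge0.99\ln n$, $d_0/\sqrt s\le n^{-0.29}$ and $\beta d_i\ge2n^{0.13}$. Lemma 2 then gives

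$$\mathbb E\,U_1'\le\beta(U_1+9s/\ln n).$$

Apply Markov's inequality with the factor $1+1/\ln n$. With probability at least $1/(1+\ln n)$,

$$U_1'\le\beta U_1+12\ell/\ln n. \tag{8}$$

This probability exceeds the bound in (3). We can therefore fix $T_1$ so that (8) holds and at most $sn^{-0.15}$ agents fail. This proves (a).

The agents of $A_0$ had the smallest loads, so their average load before the split was at most $U/s$. Dividing (8) by $\ell$ gives $U_1'/\ell\le U/s+12/\ln n$. This proves (b).

For (c), the contribution of $A_0$ to $\Phi$ increases by at most $2sn^{-0.1}$. By (4), this is at most $20\Delta\ell n^{-0.1}=o(\ell)$.

In Case 1, the contribution of $A_1$ before the split is $8\ell+U_1/K\ge8\ell+s/(10K)$. By (8), $U_1'\le3\ell$, so its contribution afterwards is at most $(1+1/K)3\ell\le4\ell$. The net decrease of $\Phi$ is at least $\ell+s/(10K)$.

In Case 2, we have $0.49\le\beta\le1/2$ and $U_1\ge\beta U$. The heavy agents have total load less than $U/10$. The contribution of $A_1$ is therefore at least $(1+1/K)U_1-U/10$ before the split, and at most $(1+1/K)U_1'$ afterwards. By (8), $U_1'\le U_1/2+o(s)$. The net decrease of $\Phi$ is at least

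$$U_1/2-U/10-o(s)\ge0.145\,s-o(s)\ge(\ell+s/K)/10,$$

where the last step uses $\ell+s/K\le5s/6$. This proves (c).
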